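# Multi-modal contrastive learning with Lipschitz encoders retains private variables: the sharp dimension is k(k+3)/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gui, Ma and Ma (2025) argue that temperature optimization makes CLIP adapt to the dimension $k$ of the latent variable shared by two modalities. Their theorem concerns the class of all measurable encoders. We determine how much of this conclusion survives a Lipschitz bound, however large. For smooth data with an exactly shared latent variable and independent private variables, we compute the minimal infoNCE loss up to $o(1)$ as the temperature vanishes and the Lipschitz bound and output dimension grow. We also identify the retrieval distribution of every near-minimizer. Optimal encoders use at most $k(k+3)/2$ dimensions of their input, and an explicit example attains this bound for every $k$. For $k\le3$ we identify exactly which private variables must be kept. Generic data with enough private dimensions then force dimension $2$, $5$ or $9$ instead of $1$, $2$ or $3$, although the extra variables carry no information about the other modality.

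## 1 Introduction

Multi-modal contrastive learning is often described as keeping what two data sources share and discarding the rest. Given paired observations $X\in\mathbb R^{d_1}$ and $Y\in\mathbb R^{d_2}$, CLIP (Radford et al., 2021) fits two encoders $f,g$ with values in $\mathbb R^d$ and a temperature $\tau>0$. We use the normalization $\mathbb E\|f(X)\|=\mathbb E\|g(Y)\|=1$ of Gui et al. (2025), which includes unit-norm encoders. The population infoNCE loss is

$$
\mathcal L(f,g,\tau)=-\mathbb E\log\rho(X,Y)-\mathbb E\log\tilde\rho(X,Y),\qquad
\rho(x,y)=\frac{e^{\langle f(x),g(y)\rangle/\tau}}{\int e^{\langle f(x),g(y')\rangle/\tau}\,dP_Y(y')},
$$

where $\tilde\rho$ is normalized over $x$ instead of $y$. We call $\rho(x,\cdot)$ the *retrieval density* of the query $x$.

The main theorem of Gui et al. (2025, Theorem 2) assumes that aligned, maximally informative representations exist. It states that minimizers then have constant similarity on positive pairs, favor zero temperature, and have the intrinsic dimension of the shared variable. The theorem allows every measurable encoder, while trained networks have limited slope. This leads to our question: *Does dimension adaptation persist when the encoders obey a Lipschitz bound?*

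### 1.1 A motivating example: a shared longitude

Let $Z$ and $\xi$ be independent uniform angles, fix $0<a<1$, and put

$$
X=\big((1+a\cos\xi)\cos Z,\ (1+a\cos\xi)\sin Z,\ a\sin\xi\big),\qquad Y=(\cos Z,\sin Z). \tag{1}
$$

Here $X$ is a point on a torus and $Y$ is its longitude. The shared dimension is one, $\xi$ is independent of $Y$, and there are smooth aligned encoders that recover $Z$ exactly.

As the temperature vanishes and the Lipschitz bound and output dimension grow, our results give the following.

1. Every near-optimal $f(X)$ determines both the longitude and the distance $1+a\cos\xi$ to the axis, with vanishing error.
2. Encoders that ignore $\xi$, including all aligned ones, miss the optimal loss by at least $\log\frac{1+\sqrt{1-a^2}}{2(1-a)}$. This gap is unbounded as $a\to1$.

The reason is that a change of longitude moves $X$ farther on the outside of the torus than on the inside. An encoder of bounded slope can therefore resolve the longitude more finely on the outside. To use this advantage, it must depend on the distance to the axis.

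### 1.2 Why existing results do not answer the question

**Perspective from measurable encoders.** Some regularity is needed before dimension has a geometric meaning. Definition 3 of Gui et al. (2025) measures dimension up to measurable injections. Since $\mathbb R^d$ is Borel isomorphic to $\mathbb R$, it assigns dimension at most one to every encoder.

The measurable class also rewards filling the output space. Any atomless shared variable can be mapped to the uniform law on $\mathbb S^{d-1}$. This gives an aligned pair with loss $(d-1)\log\tau+O(1)$. If $d-1>k$, Theorem 2 below shows that this pair beats every fixed Lipschitz pair as $\tau\to0$.

**Perspective from averaging.** To remove private variables, Gui et al. (2025, Appendix D.2) replace $f$ by its conditional expectation given the shared representation and apply Jensen's inequality. This operation can increase the Lipschitz constant. In (1), it transfers slopes that are admissible on the outside of the torus to the inside, where they are not.

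### 1.3 Preview of our results and contributions

Let $A(x)$ be the $k\times k$ matrix that measures how far the input must move from $x$ to change the shared variable by a given amount.

**Theorem 1 (Informal).** *Consider Lipschitz encoders at vanishing temperature, with large Lipschitz bound and output dimension.*

1. *The optimal loss is approached by encoders that see $X$ only through $(Z,A(X))$, a variable of dimension at most $k(k+3)/2$.*
2. *If $k\le3$, then $(Z,A(X))$ can be recovered from every near-optimal $f(X)$.*
3. *For every $k$, there are data for which all $k(k+3)/2$ dimensions are necessary.*

The proof has three components.

- We bound the loss of every Lipschitz pair from below, with no alignment assumption, and match the bound up to $o(1)$.
- We show that all near-minimizers have the same asymptotically Gaussian retrieval density. Its precision matrix solves a concave problem whose simplest solution is the matrix geometric mean of the two modalities' metrics.
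- We give conditions under which this precision matrix determines $A(x)$.

**Organization of paper.** Section 2 defines the model and the concave problem. Section 3 states the main results, and Section 4 gives examples. Sections 5 and 6 contain related work and discussion. The main proofs are in the appendix.

## 2 Sensitivity and optimal precision

### 2.1 Data and encoders

Let $Z,\xi,\eta$ be independent, with smooth positive densities on compact smooth manifolds without boundary. The shared variable $Z$ lives on a manifold $\mathcal Z$ of dimension $k\ge1$. The private variables $\xi,\eta$ may have any dimension, including zero. We observe

$$
X=\Phi_X(Z,\xi),\qquad Y=\Phi_Y(Z,\eta),
$$

where $\Phi_X,\Phi_Y$ are smooth embeddings with images $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$. We identify points of $\mathcal X$ and $\mathcal Y$ with their latent coordinates.

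Fix a Riemannian metric on $\mathcal Z$ whose volume measure is $P_Z$. Quadratic forms on tangent spaces are written as matrices in orthonormal frames. Their determinants are the same in any chart in which $P_Z$ is Lebesgue measure.

Let $\mathcal H_{L,d}$ be the set of normalized pairs $f:\mathcal X\to\mathbb R^d$, $g:\mathcal Y\to\mathbb R^d$ that are $L$-Lipschitz for Euclidean distance.

**Definition 1 (Sensitivity).** For $x=(z,\xi)$ and $v\in T_z\mathcal Z$, put

$$
v^\top A(x)v=\min_u\|\partial_z\Phi_X\,v+\partial_\xi\Phi_X\,u\|^2 .
$$

Define $B(y)$ from $\Phi_Y$ in the same way. Write $T_X(x)=(z,A(x))$ and $T_Y(y)=(z,B(y))$.

The forms $A,B$ are smooth, and $c_0I\preceq A,B\preceq C_0I$ for some positive constants. The map $T_X$ takes values in the bundle of quadratic forms over $\mathcal Z$, which has dimension $k+k(k+1)/2=k(k+3)/2$. We embed this bundle smoothly in a Euclidean space.

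### 2.2 Optimal precision

An encoder can divide its slope among oscillations in different directions. A direction helps retrieval in proportion to the product of the amplitudes that the two encoders give it.

**Definition 2 (Allocation).** An *allocation* at $z$ consists of a $\sigma$-finite measure space $(\Omega,m)$, a measurable map $\omega:\Omega\to T_z^*\mathcal Z$, and nonnegative jointly measurable amplitudes $\alpha(\xi,\cdot),\beta(\eta,\cdot)$ on $\Omega$ such that, almost surely,

$$
\int\alpha(\xi,\cdot)^2\,\omega\omega^\top dm\preceq A(z,\xi),\qquad
\int\beta(\eta,\cdot)^2\,\omega\omega^\top dm\preceq B(z,\eta).
$$

Its *precision* is $H(\xi,\eta)=\int\alpha(\xi,\cdot)\beta(\eta,\cdot)\,\omega\omega^\top dm$. Let $\mathcal K_z$ be the set of all precisions, and put

$$
\Lambda(z)=\sup_{H\in\mathcal K_z}\mathbb E\log\det H(\xi,\eta),\qquad \Lambda=\mathbb E\Lambda(Z).
$$

Call $z$ *diagonal* if a single basis of $T_z\mathcal Z$ diagonalizes all the forms $A(z,\xi)$ and $B(z,\eta)$. This always holds if $k=1$, or if neither form depends on its private variable.

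**Proposition 1.** *The supremum is attained by an almost surely unique $H_z^\star$, and*

$$
\mathbb E\operatorname{tr}\big((H_z^\star)^{-1}H\big)\le k\qquad\text{for all }H\in\mathcal K_z. \tag{2}
$$

*The function $\Lambda(z)$ is continuous, and $H_z^\star(\xi,\eta)$ has a jointly measurable version. If $z$ is diagonal, then $\Lambda(z)=\frac12\mathbb E\log(\det A\det B)$ and $H_z^\star$ is the geometric mean $A\#B$, the positive definite solution of $HB^{-1}H=A$.*

## 3 Lipschitz minimizers of infoNCE and their dimension

### 3.1 The minimal loss

For $(f,g)\in\mathcal H_{L,d}$, define the excess loss

$$
\mathcal E_L(f,g,\tau)=\mathcal L(f,g,\tau)-k\log\frac{2\pi\tau}{L^2}+\Lambda .
$$

**Theorem 2.** *For every $\varepsilon>0$ there exist $L_0,d_0$ with the following properties.*

1. (**lower bound**) *For all $L\ge L_0$, all $d$, all $\tau\in(0,1]$ and all $(f,g)\in\mathcal H_{L,d}$, we have $\mathcal E_L(f,g,\tau)\ge-\varepsilon$.*
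2. (**attainment**) *For all $L>0$, all $d\ge d_0$ and all $\tau\le\tau_0(L,\varepsilon)$, some $(f,g)\in\mathcal H_{L,d}$ has $\mathcal E_L(f,g,\tau)\le\varepsilon$. These encoders are smooth, have unit norm, and are functions of $T_X$ and $T_Y$, respectively.*

Since the encoders in part 2 have unit norm, the theorem also covers cosine similarity, with the Lipschitz bound imposed after normalization.

**Definition 3 (Learned dimension).** Let $(f_n,g_n)\in\mathcal H_{L_n,d_n}$, with $L_n\to\infty$ and $\tau_n\to0$. The sequence is *asymptotically optimal* if $\mathcal E_{L_n}(f_n,g_n,\tau_n)\to0$.

The *learned dimension* $D_X$ is the least integer $j$ for which some asymptotically optimal sequence has the form $f_n=\phi_n\circ h$. Here the $\phi_n$ are measurable, and $h$ is a fixed smooth map from $\mathcal X$ to a Euclidean space with $\operatorname{rank}Dh\le j$ everywhere.

Two remarks explain this definition.

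- It covers exact minimizers. They exist for each $(L,d,\tau)$ by Arzelà–Ascoli. For fixed $L$ and large $d$, their loss tends to $-\infty$ as $\tau\to0$ and is bounded below away from $\tau=0$, so temperature optimization drives $\tau$ to zero. If $L_n,d_n\to\infty$ and $\tau_n\to0$ fast enough, Theorem 2 shows that they are asymptotically optimal.
- It is a smooth version of the factorization $f=\phi\circ h$ used by Gui et al. (2025). It favors adaptation, because one low-dimensional optimal sequence suffices to make $D_X$ small.

### 3.2 CLIP learns the sensitivity

For $x=(z,\xi)$ and $y=(z',\eta)$, let $\gamma_t(x,y)$ be the density of $\mathcal N(0,tH_z^\star(\xi,\eta)^{-1})$ at $\exp_z^{-1}(z')$. Set it to zero if the distance from $z$ to $z'$ exceeds half the injectivity radius.

**Theorem 3.** *Let $(f_n,g_n,\tau_n)$ be asymptotically optimal, and put $t_n=\tau_n/L_n^2$.*

1. (**retrieval density**) *$\|\rho_n-\gamma_{t_n}\|_{L^1(P_X\otimes P_Y)}\to0$.*
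2. (**retention of private variables**) *If $k\le3$, or if every $z$ is diagonal, then*

$$
\mathbb E\big\|T_X(X)-\mathbb E[T_X(X)\mid f_n(X)]\big\|^2\to0. \tag{3}
$$

3. (**learned dimension**) *For every $k$,*

$$
k\le D_X\le\max_x\operatorname{rank}DT_X(x)\le\frac{k(k+3)}2 .
$$

*Under either hypothesis of part 2, the middle inequality is an equality.*

4. (**generic data**) *If $k\le3$, then $D_X=\min\{\dim\mathcal X,\ k(k+3)/2\}$ for a $C^\infty$-open and dense set of embeddings $\Phi_X$.*

The same statements hold for $Y$. For $k\le3$, adaptation in the sense $D_X=k$ thus holds **if and only if** $\partial_\xi A\equiv0$. This condition is met when shared and private variables occupy separate input coordinates, as they do in the motivating example of Gui et al. (2025).

The encoders constructed for Theorem 2 have constant similarity on positive pairs up to $O(\tau)$. That constant also bounds the similarity of negative pairs up to $O(\tau)$. Hence these two observations, even together with a vanishing temperature, do not certify adaptation.

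## 4 Examples

### 4.1 The cost of discarding a private variable

**Proposition 2.** *For the data (1), $D_X=2$. If $f$ depends only on $Z$, then as $L\to\infty$, uniformly in $d$, $\tau\le1$ and $(f,g)\in\mathcal H_{L,d}$,*

$$
\mathcal E_L(f,g,\tau)\ge\log\frac{1+\sqrt{1-a^2}}{2(1-a)}-o(1).
$$

*Proof.* Here $A$ is a constant multiple of $(1+a\cos\xi)^2$ and $B$ is constant, so Theorem 3 gives $D_X=2$.

Suppose $f$ depends only on $Z$. Restrict it to the inner equator, a circle of radius $1-a$. This preserves the loss, the normalization and the Lipschitz bound. Apply Theorem 2(1) to the restricted data, whose constant we denote by $\Lambda^\circ$. We get $\mathcal E_L\ge\Lambda-\Lambda^\circ-o(1)$, and Proposition 1 gives

$$
\Lambda-\Lambda^\circ=\mathbb E\log\frac{1+a\cos\xi}{1-a}=\log\frac{1+\sqrt{1-a^2}}{2(1-a)}.\qquad\square
$$

### 4.2 An example with no dimension reduction

Let $Z$ be uniform on $\mathbb R^k/\mathbb Z^k$ and let $Y=(e^{2\pi\mathrm iZ_j}/2\pi)_{j\le k}$, so that $B=I$. Let $\xi=(S,s)$ be uniform on the unit sphere of $\mathrm{Sym}_k\times\mathbb R$, with the Frobenius norm on $\mathrm{Sym}_k$. For $0<\delta<1/(2k)$, put $A=I+\delta S$.

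The modality $X$ records Fourier features of $Z$ with private gains:

$$
X=\Big(\xi,\ \big(a_\nu(\xi)\,e^{2\pi\mathrm i\langle\nu,Z\rangle}/2\pi\big)_\nu\Big),\qquad \nu\in\{e_i\}\cup\{e_i\pm e_j:i<j\},
$$

$$
a_{e_i}^2=A_{ii}-\frac{k-1}{2k},\qquad a_{e_i\pm e_j}^2=\frac1{4k}\pm\frac{A_{ij}}2 .
$$

The derivatives in $z$ and in $\xi$ are orthogonal, and $\sum_\nu a_\nu^2\nu\nu^\top=A$. Thus $A$ is the sensitivity.

**Proposition 3.** *For every $k$ and all sufficiently small $\delta$, every asymptotically optimal sequence for these data satisfies (3), and*

$$
D_X=\dim\mathcal X=\frac{k(k+3)}2 .
$$

In this example $T_X$ determines the whole input up to the sign of $s$.

## 5 Related work

The closest work is Gui et al. (2025), from which we take the normalization, the zero-temperature viewpoint and the question of dimension adaptation. It builds on the alignment and uniformity analysis of Wang and Isola (2020). Our data model is a compact, independent-factor version of the content and style models of von Kügelgen et al. (2021) and Daunhawer et al. (2023). Those papers show that contrastive objectives isolate the content when the output size equals the content dimension. They impose no bound on the slope.

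Zimmermann et al. (2021) prove recovery of latent geometry when the positive-pair law matches the similarity. Oko et al. (2025) relate excess loss to sufficiency. More recently, Stuart and Wolf (2026) prove universal approximation for two-tower models, and Cai et al. (2026) study the population loss as an energy on representation laws. Saunshi et al. (2022) and HaoChen and Ma (2023) show that the encoder class affects what is learned. We know of no earlier sharp asymptotics for the Lipschitz-constrained loss, or of an earlier determination of the private variables that it forces into the representation.

Several tools are borrowed. The oscillating encoders use the twists of Nash (1954). Allocations are a form of the H-measures of Tartar (1990) and Gérard (1991), which Kohn (1991) applied to relaxed variational problems. The matrix geometric mean is due to Pusz and Woronowicz (1975). The lower bound combines a standard variational inequality for relative entropy (see Poole et al., 2019) with a local version of the averaging step of Gui et al. (2025).

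## 6 Discussion

Under a Lipschitz bound, the shared dimension $k$ governs the leading term $k\log\tau$ of the loss. The constant term decides which further variables are encoded, and it can require $k(k+1)/2$ private dimensions. Raising the bound does not remove this effect, because it shifts the loss of all competing designs by the same amount.

Our results concern the variables that a representation determines and uses for retrieval. They do not specify the Hausdorff dimension of its image, and the private variables may be stored at small amplitude. They also concern population optima rather than training dynamics.

Two questions remain. For $k\ge4$ we have the sharp worst-case dimension, but not its value for each data distribution. It would also be useful to know the constant term for fixed $L$ and $d$.

## Appendix A. Preliminaries

### A.1 Notations

Fix a finite atlas of $\mathcal Z$ with bounded derivatives in which $P_Z$ is Lebesgue measure. Such charts are obtained by replacing one coordinate with an antiderivative of the density. We choose $c_0,C_0$ so that the bounds on $A,B$ also hold in these charts. The letter $C$ denotes constants that depend only on the data.

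We use three elementary facts about $\mathcal K_z$.

- It is convex, by taking disjoint unions of allocations with rescaled measures.
- It contains $c_0I$, in an orthonormal frame or in any of the charts.
- Its elements satisfy $0\preceq H\preceq(A+B)/2\preceq C_0I$.

By absorbing factors into $m$ and deleting points that contribute nothing, we can normalize any allocation so that $\|\omega\|=1$ and $\mathbb E_\xi\alpha^2+\mathbb E_\eta\beta^2=1$ on $\Omega$. Then $m(\Omega)\le2kC_0$.

### A.2 Proof of Proposition 1

**Existence.** Take a maximizing sequence of normalized allocations. Push their measures forward under $(\omega,\alpha,\beta)$ to the product of $\mathbb S^{k-1}$ with the nonnegative parts of the unit balls of $L^2(P_\xi)$ and $L^2(P_\eta)$. With the weak topologies on the balls, this space is compact and metrizable. Pass to a weakly convergent subsequence of measures.

For bounded matrix-valued $\Theta(\xi,\eta)$, the function $(\omega,a,b)\mapsto\mathbb E[\omega^\top\Theta\omega\,a(\xi)b(\eta)]$ is continuous, because bounded kernels define compact operators. For bounded $\Theta(\xi)\succeq0$, the function $(\omega,a)\mapsto\mathbb E[\omega^\top\Theta\omega\,a(\xi)^2]$ is lower semicontinuous, and likewise for $b$.

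The limit measure, with jointly measurable versions of the evaluation maps, is therefore an allocation. Its precision is the weak $L^2$ limit of the precisions. The functional $\mathbb E\log\det H$ is concave and, by Fatou's lemma, strongly upper semicontinuous on $\{0\preceq H\preceq C_0I\}$. It is thus weakly upper semicontinuous, and the limit is optimal.

**Inequality (2).** For any optimizer $H^\star$, any $H\in\mathcal K_z$ and $0<s<1$, convexity of $\mathcal K_z$ gives

$$
0\ge k\log(1-s)+\mathbb E\log\det\Big(I+\frac s{1-s}(H^\star)^{-1}H\Big).
$$

Divide by $s$, let $s\to0$, and apply Fatou's lemma.

**Uniqueness and continuity.** Suppose that, in a local frame, the sensitivities at $z$ and $z'$ agree within a factor $1+\delta$. Then $\mathcal K_{z'}\subset(1+\delta)\mathcal K_z$ and conversely, so $|\Lambda(z)-\Lambda(z')|\le k\delta$. For optimizers $H,H'$ at the two points, (2) gives

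$$
C_0^{-2}\,\mathbb E\|H-H'\|_F^2\le\mathbb E\operatorname{tr}\big(H^{-1}H'+H'^{-1}H-2I\big)\le2k\delta .
$$

This proves uniqueness and $L^2$-continuity in $z$. The latter yields a jointly measurable version.

**The diagonal case.** For every allocation, $\begin{pmatrix}A&H\\H&B\end{pmatrix}\succeq0$, so $\det H\le\sqrt{\det A\det B}$. Suppose $A=\sum_ia_i(\xi)\omega_i\omega_i^\top$ and $B=\sum_ib_i(\eta)\omega_i\omega_i^\top$ for a basis of covectors. The amplitudes $\sqrt{a_i},\sqrt{b_i}$ attain the bound, and their precision is $A\#B$. $\square$

## Appendix B. Proof of Theorem 2(1) and Theorem 3(1)

Put $F=f/L$, $G=g/L$ and $t=\tau/L^2$. Then $F,G$ are $1$-Lipschitz and the logits are $\langle F,G\rangle/t$. Fix $\delta\in(0,1)$. In this appendix, $o(1)$ refers to $L\to\infty$ with $\delta$ fixed, uniformly in $d$, $\tau\le1$ and the encoders.

Clearly $t=o(1)$. We also have

$$
r:=\max(\sup\|F\|,\sup\|G\|)=o(1).
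$$

Indeed, if $\|F(x)\|\ge b$, then $\|F\|\ge b/2$ on a ball whose probability is bounded below in terms of $b$ alone, whereas $\mathbb E\|F\|=1/L$.

Choose finitely many smooth $\psi_c\ge0$ on $\mathcal Z$, each compactly supported in a chart, with $\sum_c\psi_c^2=1$. Choose finite smooth partitions of unity $\chi_i(\xi)$ and $\chi_j'(\eta)$. Take all of them so fine that $A$ varies by a factor at most $1+\delta$ on each $\operatorname{supp}\psi_c\times\operatorname{supp}\chi_i$, and likewise for $B$. Put

$$
n_c=\mathbb E\psi_c(Z)^2,\qquad p_i=\mathbb E\chi_i(\xi),\qquad p_j'=\mathbb E\chi_j'(\eta),
$$

all of which we may assume positive. Expressions with index $c$ are computed in the corresponding chart.

### B.1 Step 1: local averaging

Define $F_i(z)=\mathbb E[\chi_i(\xi)F(z,\xi)]/p_i$, and define $G_j$ similarly. For a fixed $v$, the minimizer $u=u(z,\xi)$ in Definition 1 is smooth in $(z,\xi)$ and linear in $v$. By Rademacher's theorem, almost everywhere,

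$$
\|\partial_zF\,v+\partial_\xi F\,u\|\le(v^\top A(z,\xi)v)^{1/2}.
$$

Average against $\chi_i\,dP_\xi/p_i$. Integration by parts in $\xi$ shows that the average of $\partial_\xi F\,u$ has norm $O_\delta(r)\|v\|$. Hence, for almost every $z\in\operatorname{supp}\psi_c$ and every $x^\circ\in\operatorname{supp}\psi_c\times\operatorname{supp}\chi_i$,

$$
\|DF_i(z)v\|\le\big((1+\delta)\,v^\top A(x^\circ)v\big)^{1/2}+O_\delta(r)\|v\|.
$$

Differentiating the cutoff $\psi_c$ costs another $O_\delta(r)$. For large $L$ we therefore have

$$
\frac1{n_c}\int D(\psi_cF_i)^\top D(\psi_cF_i)\,dz\preceq(1+2\delta)A(x^\circ), \tag{4}
$$

and the same holds for $G_j$ and $B$.

### B.2 Step 2: an allocation from Fourier transforms

Using the unitary Fourier transform on $\mathbb R^k$, put

$$
a_{ci}=\|\widehat{\psi_cF_i}\|,\qquad b_{cj}=\|\widehat{\psi_cG_j}\|,\qquad
H_{cij}=\frac1{n_c}\int a_{ci}b_{cj}\,\omega\omega^\top d\omega,\qquad K_{cij}=H_{cij}+\delta I .
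$$

By Plancherel's theorem, the left side of (4) equals $n_c^{-1}\int a_{ci}^2\,\omega\omega^\top d\omega$. In particular, $\delta I\preceq K_{cij}\preceq CI$.

Apply Jensen's inequality to the amplitudes $\sum_i\chi_i(\xi)a_{ci}$ and $\sum_j\chi_j'(\eta)b_{cj}$. It shows that

$$
\sum_{i,j}\chi_i\chi_j'H_{cij}\in(1+2\delta)\mathcal K_z\qquad\text{for every }z\in\operatorname{supp}\psi_c .
$$

Since $c_0I\in\mathcal K_z$, inequality (2) gives $\sum_{i,j}\mathbb E[\chi_i\chi_j'\operatorname{tr}((H_z^\star)^{-1}K_{cij})]\le k+C\delta$. Define

$$
R_1=\sum_{c,i,j}\mathbb E\Big[\psi_c(Z)^2\chi_i(\xi)\chi_j'(\eta)\,
D_{\rm KL}\big(\mathcal N(0,(H_Z^\star)^{-1})\,\|\,\mathcal N(0,K_{cij}^{-1})\big)\Big].
$$

Twice the divergence equals $\operatorname{tr}((H^\star)^{-1}K)-k-\log\det K+\log\det H^\star$. It follows that

$$
\sum_{c,i,j}n_cp_ip_j'\log\det K_{cij}\le\Lambda+C\delta-2R_1. \tag{5}
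$$

### B.3 Step 3: a test density

Let $\varphi_{cij}$ be the density of $\mathcal N(0,tK_{cij}^{-1})$. For $x=(z,\xi)$ and $y=(z',\eta)$, set

$$
q(x,y)=\sum_{c,i,j}\psi_c(z)\psi_c(z')\chi_i(\xi)\chi_j'(\eta)\,\varphi_{cij}(z'-z).
$$

The Gaussians are centered, so $\psi_c*\varphi_{cij}=\psi_c+O_\delta(t)$. Thus, uniformly in $x$,

$$
\int q(x,y)\,dP_Y(y)=1+O_\delta(t). \tag{6}
$$

With integrals taken against $P_X\otimes P_Y$, define

$$
R_2=\int\Big(q\log\frac q\rho-q+\rho\Big)\ge\int(\sqrt q-\sqrt\rho)^2 .
$$

Rearranging and using (6),

$$
\mathbb E\log\rho(X,Y)=\Big[\mathbb E\log\rho(X,Y)-\int q\log\rho\Big]+\int q\log q-R_2+o(1). \tag{7}
$$

**The bracket.** Write $\log\rho=\langle F,G\rangle/t-\kappa(x)$, where $|\kappa|\le r^2/t$. By (6), the term $\kappa$ contributes $O_\delta(r^2)=o(1)$. By independence of $Z,\xi,\eta$ and Plancherel's theorem, the inner product contributes

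$$
\sum_{c,i,j}p_ip_j'\int\frac{1-e^{-t\omega^\top K_{cij}^{-1}\omega/2}}t\,
\operatorname{Re}\big\langle\widehat{\psi_cF_i},\widehat{\psi_cG_j}\big\rangle\,d\omega
\le\frac12\sum_{c,i,j}n_cp_ip_j'\operatorname{tr}(K_{cij}^{-1}H_{cij})\le\frac k2 .
$$

**The entropy.** The weights of the Gaussians in $q$ sum to at most one. The function $s\log s$ is convex and vanishes at zero. So $q\log q$ is at most the same weighted sum of the functions $\varphi_{cij}\log\varphi_{cij}$. Since $\int\psi_c(z)\psi_c(z+v)\,dz=n_c+O_\delta(\|v\|^2)$, we obtain

$$
\int q\log q\le-\frac k2\log(2\pi et)+\frac12\sum_{c,i,j}n_cp_ip_j'\log\det K_{cij}+O_\delta\big(t\log(1/t)\big).
$$

Combining these bounds with (5) and (7) gives

$$
\mathbb E\log\rho(X,Y)\le-\frac k2\log(2\pi t)+\frac\Lambda2-R_1-R_2+C\delta+o(1).
$$

The same argument applies to $\tilde\rho$, for which we drop the nonnegative remainders. Hence

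$$
\mathcal E_L(f,g,\tau)\ge R_1+R_2-C\delta-o(1). \tag{8}
$$

Since $\delta$ is arbitrary, Theorem 2(1) follows.

### B.4 Step 4: the retrieval density

By Cauchy–Schwarz and (6), $\|\rho-q\|_1\le(2+o(1))\sqrt{R_2}$. Next, write

$$
q-\gamma_t=\sum_{c,i,j}\psi_c(z)\chi_i\chi_j'\,\big[\psi_c(z')\varphi_{cij}-\psi_c(z)\gamma_t\big].
$$

Let $\varphi^\star$ be the density of $\mathcal N(0,tH_z^\star(\xi,\eta)^{-1})$ in chart $c$, evaluated at $z'-z$. The $L^1$ norm in $z'$ of the bracket is at most

$$
\psi_c(z)\|\varphi_{cij}-\varphi^\star\|_1
+\int|\psi_c(z')-\psi_c(z)|(\varphi_{cij}+\varphi^\star)\,dz'
+\|\psi_c(\cdot)\varphi^\star-\psi_c(z)\gamma_t\|_{L^1(P_Z)} .
$$

The last two terms are bounded. Rescaling $z'-z$ by $\sqrt t$ shows that they tend to zero for almost every $(z,\xi,\eta)$, uniformly in the encoders. Pinsker's inequality handles the first term, and dominated convergence gives $\|q-\gamma_t\|_1\le\sqrt{2R_1}+o(1)$.

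Along an asymptotically optimal sequence, (8) now yields $\limsup_n\|\rho_n-\gamma_{t_n}\|_1\le C\sqrt\delta$. Letting $\delta\to0$ proves Theorem 3(1). $\square$

## Appendix C. Proof of Theorem 2(2)

It suffices to achieve excess loss $C\varepsilon$ for each $\varepsilon<1/2$. We use the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006): given finitely many functions integrable against a finite positive measure, some finitely supported positive measure gives each of them the same integral.

### C.1 Step 1: finitely many smooth amplitudes

We first construct finitely many smooth functions $\theta_\ell(z)$, $\alpha_\ell(x)\ge0$ and $\beta_\ell(y)\ge0$. The last two are smooth functions of $T_X(x)$ and $T_Y(y)$. They satisfy

$$
\sum_\ell\alpha_\ell^2\,d\theta_\ell\,d\theta_\ell^\top\preceq(1-\varepsilon)A,\qquad
\sum_\ell\beta_\ell^2\,d\theta_\ell\,d\theta_\ell^\top\preceq(1-\varepsilon)B, \tag{9}
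$$

and, on pairs $(x,y)$ with the same $z$,

$$
H(x,y):=\sum_\ell\alpha_\ell\beta_\ell\,d\theta_\ell\,d\theta_\ell^\top\succ0,\qquad
\mathbb E\log\det H(X,Y)\ge\Lambda-C\varepsilon. \tag{10}
$$

Fix $z_0$, a chart around it, and a normalized optimal allocation at $z_0$. Choose a finite smooth partition of unity $\chi_i$ near the compact set of matrices $\{A(z_0,\xi)\}$. We require that $p_i=\mathbb E\chi_i(A(z_0,\xi))>0$ and that matrices in one support agree within a factor $1+\varepsilon$. Put

$$
\bar\alpha_i=\mathbb E[\chi_i(A(z_0,\xi))\,\alpha(\xi,\cdot)]/p_i .
$$

Define $\chi_j',p_j',\bar\beta_j$ in the same way from $B$.

By Jensen's inequality, $\int\bar\alpha_i^2\,\omega\omega^\top dm\preceq(1+\varepsilon)N$ for every $N\in\operatorname{supp}\chi_i$, and likewise for $\bar\beta_j$. The matrix $H_{ij}=\int\bar\alpha_i\bar\beta_j\,\omega\omega^\top dm$ is the average of $H_{z_0}^\star$ with weight $\chi_i\chi_j'$. It is therefore positive definite, and $\sum p_ip_j'\log\det H_{ij}\ge\Lambda(z_0)$.

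Only finitely many integrals are involved, so we may replace $m$ by a measure with atoms $w_\ell$ of masses $m_\ell$. Define

$$
\theta_\ell(z)=\sqrt{m_\ell}\,\langle\omega(w_\ell),z\rangle,\qquad
\alpha_\ell(x)=\sum_i\chi_i(A(x))\bar\alpha_i(w_\ell),\qquad
\beta_\ell(y)=\sum_j\chi_j'(B(y))\bar\beta_j(w_\ell).
$$

For $z$ near $z_0$, these satisfy (9) with $1+\varepsilon$ in place of $1-\varepsilon$. Their precision is $\sum\chi_i\chi_j'H_{ij}\succ0$. By concavity and continuity, its expected log-determinant is at least $\Lambda(z)-\varepsilon$ on a neighborhood of $z_0$.

Cover $\mathcal Z$ by finitely many such neighborhoods and take subordinate smooth $\psi_c\ge0$ with $\sum\psi_c^2=1$. Multiply the local amplitudes by $\psi_c\sqrt{(1-\varepsilon)/(1+\varepsilon)}$. Extend the phases smoothly from a neighborhood of $\operatorname{supp}\psi_c$, and pool all the families. This gives (9), and concavity gives (10).

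### C.2 Step 2: the encoders

By the Stone–Weierstrass theorem, there are finite-dimensional vectors $a(x),b(y)$, smooth functions of $T_X(x)$ and $T_Y(y)$, such that

$$
\big|\langle a(x),b(y)\rangle-\tfrac12\log\det H(x,y)\big|\le\varepsilon \tag{11}
$$

whenever $x$ and $y$ have the same $z$. Fix a smooth embedding $\iota$ of $\mathcal Z$ into a unit sphere. For $x=(z,\xi)$, $y=(z',\eta)$, $t=\tau/L^2$ and a large frequency $\lambda$, put

$$
F(x)=\Big(\Big[\frac{\alpha_\ell(x)}\lambda\big(\cos\lambda\theta_\ell(z),\ \sin\lambda\theta_\ell(z),\ 1\big)\Big]_\ell,\ \frac{\iota(z)}\lambda,\ \sqrt t\,a(x)\Big),
$$

$$
G(y)=\Big(\Big[\frac{\beta_\ell(y)}\lambda\big(\cos\lambda\theta_\ell(z'),\ \sin\lambda\theta_\ell(z'),\ -1\big)\Big]_\ell,\ \frac{\iota(z')}\lambda,\ \sqrt t\,b(y)\Big).
$$

Both have norm $O(\lambda^{-1}+\sqrt t)$. For $\lambda$ large and $t$ small, define the unit vectors

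$$
f=\big(LF,\ \sqrt{1-L^2\|F\|^2},\ 0\big),\qquad g=\big(LG,\ 0,\ \sqrt{1-L^2\|G\|^2}\big).
$$

Their dimension $d_0$ depends only on $\varepsilon$ and the data. For $d>d_0$, append zeros.

We check the Lipschitz bound for $f$; the argument for $g$ is the same. For a tangent vector $(v,u)$, (9) and Definition 1 give

$$
\|DF(v,u)\|\le\big(\sqrt{1-\varepsilon}+O(\lambda^{-1}+\sqrt t)\big)\|D\Phi_X(v,u)\|.
$$

Hence, along $\mathcal X$,

$$
\|Df\|\le\frac{L\|DF\|}{\sqrt{1-L^2\|F\|^2}}\le(1-\varepsilon/4)L
$$

for large $\lambda$ and small $t$.

By compactness there is $\delta_0>0$ such that points of $\mathcal X$ at Euclidean distance $s\le\delta_0$ are joined in $\mathcal X$ by a path of length at most $s/(1-\varepsilon/4)$. This proves the bound for nearby points. For the remaining pairs it suffices that $f(\mathcal X)$ has diameter at most $L\delta_0$, which again holds for large $\lambda$ and small $t$. Fix such a $\lambda$.

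### C.3 Step 3: the loss

The logits are

$$
\frac{\langle f,g\rangle}\tau=\frac{\lambda^{-2}-\Delta(x,y)}t+\langle a(x),b(y)\rangle,
$$

where

$$
\Delta=\lambda^{-2}\Big[\sum_\ell\alpha_\ell\beta_\ell\big(1-\cos\lambda(\theta_\ell(z)-\theta_\ell(z'))\big)+\tfrac12\|\iota(z)-\iota(z')\|^2\Big].
$$

The function $\Delta$ is nonnegative and vanishes exactly when $z=z'$. There its Hessian in either shared variable is $H+\lambda^{-2}D\iota^\top D\iota\succeq H$. Laplace's method and (11) give, uniformly in $x$ as $t\to0$,

$$
\int e^{-\Delta/t+\langle a,b\rangle}dP_Y
\le(1+o(1))(2\pi t)^{k/2}\,\mathbb E_\eta\frac{e^{\langle a,b\rangle}}{\sqrt{\det H}}
\le(1+o(1))(2\pi t)^{k/2}e^\varepsilon .
$$

Using (11) again for positive pairs,

$$
\mathbb E\log\rho(X,Y)\ge-\frac k2\log(2\pi t)+\frac12\mathbb E\log\det H-2\varepsilon-o(1).
$$

The same holds for $\tilde\rho$. By (10), $\mathcal E_L\le C\varepsilon$ for small $\tau$. $\square$

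## Appendix D. When the precision determines the sensitivity

Call $z$ *identifying* if there is a set of full $P_\xi$-measure on which

$$
H_z^\star(\xi,\cdot)=H_z^\star(\xi',\cdot)\ \text{ in }L^2(P_\eta)\quad\Longrightarrow\quad A(z,\xi)=A(z,\xi').
$$

**Lemma 1.** *The point $z$ is identifying if it is diagonal, if $k\le3$, or if the data are those of Section 4.2 with $\delta$ sufficiently small.*

In the diagonal case, $A=H^\star B^{-1}H^\star$ proves the claim. For the other cases, fix an optimal allocation at $z$ with $\|\omega\|=1$ and $m$ finite. Delete the points where $\bar\beta=\mathbb E_\eta\beta$ vanishes. For measurable $a\ge0$ on $\Omega$ and $N\succ0$, define

$$
M(a)=\int a^2\omega\omega^\top dm,\qquad
U(a)=\mathbb E_\eta\log\det\int a\beta\,\omega\omega^\top dm,\qquad
V(N)=\sup_{M(a)\preceq N}U(a).
$$

The function $V$ is finite, concave and nondecreasing, and $V(cN)=V(N)+\frac k2\log c$. In particular, it is locally Lipschitz. On any compact set of positive definite matrices, near-maximizers can therefore be chosen measurably from a finite list. Optimality of the allocation then implies

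$$
U(\alpha(\xi,\cdot))=V(A(z,\xi))\quad\text{almost surely}. \tag{12}
$$

Let $\partial(\xi)$ be the set of symmetric matrices $P$ such that $P/2$ is a supergradient of $V$ at $A=A(z,\xi)$. This set is nonempty, compact and convex. Monotonicity gives $P\succeq0$, and the scaling identity gives $\operatorname{tr}(PA)=k$.

### D.1 A positive definite supergradient suffices

Suppose that (12) holds at $\xi$ and that some $P\in\partial(\xi)$ is positive definite. Write $\alpha=\alpha(\xi,\cdot)$. For every $a$ with finite $M(a)$, apply the supergradient inequality at $M(a)+sI$ and let $s\to0$. This gives

$$
U(a)-\tfrac12\operatorname{tr}(PM(a))\le V(A)-\tfrac k2. \tag{13}
$$

At $a=\alpha$, it says that $\operatorname{tr}P(A-M(\alpha))\le0$. Thus $M(\alpha)=A$, and $\alpha$ maximizes the left side of (13).

Put

$$
p=\omega^\top P\omega>0,\qquad b=\mathbb E_\eta\big[\beta\,\omega^\top H_z^\star(\xi,\eta)^{-1}\omega\big]\ge\bar\beta/C_0>0 .
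$$

Perturb $\alpha$ to $\alpha+s\mathbf 1_E$ for a measurable $E\subset\Omega$. Fatou's lemma gives $\int_Eb\,dm\le\int_E\alpha p\,dm$, so $b\le\alpha p$ almost everywhere. In particular $\alpha>0$. Since

$$
\int\alpha b\,dm=k=\int\alpha^2p\,dm,
$$

we conclude that $\alpha=b/p$ almost everywhere.

Now let $\xi'$ be another such point, with $H_z^\star(\xi',\cdot)=H_z^\star(\xi,\cdot)$. Then $b'=b$. Averaging the precisions over $\eta$ gives $\int\bar\beta(\alpha-\alpha')\,\omega\omega^\top dm=0$. Take the trace against $P'-P$ to obtain

$$
\int\bar\beta\,b\,\frac{(p'-p)^2}{pp'}\,dm=0 .
$$

Hence $\alpha=\alpha'$ almost everywhere, and $A(z,\xi)=M(\alpha)=A(z,\xi')$.

It remains to find a positive definite element of $\partial(\xi)$ for almost every $\xi$.

### D.2 The case $k\le3$

For a unit vector $v$, put

$$
p^+(\xi,v)=\max_{P\in\partial(\xi)}v^\top Pv=2\lim_{s\downarrow0}\frac{V(A)-V(A-svv^\top)}s .
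$$

Take a bounded function $a_0(\xi)\ge0$ and a small $s>0$. Modify the allocation in three ways.

- Add an atom of mass $s$ with direction $v$ and amplitudes $a_0(\xi)$ and $1$.
- Multiply the old $\beta$ by $\sqrt{1-s/c_0}$.
- Replace the old $\alpha(\xi,\cdot)$ by a near-maximizer for $V(A-sa_0^2vv^\top)$.

The result is an allocation. Its old part has precision at most $C_0I$, so the new atom increases the log-determinant by at least $\log(1+sa_0/C_0)$. Optimality gives

$$
\mathbb EV(A)\ge\mathbb EV(A-sa_0^2vv^\top)+\frac k2\log(1-s/c_0)+\mathbb E\log(1+sa_0/C_0).
$$

Divide by $s$ and let $s\to0$. By dominated convergence,

$$
\mathbb E\Big[\frac{a_0}{C_0}-\frac{a_0^2p^+}2\Big]\le\frac k{2c_0}.
$$

Choose $a_0=\min\{n,1/(C_0p^+)\}$ and let $n\to\infty$. We get

$$
\mathbb E\frac1{p^+(\xi,v)}\le\frac{kC_0^2}{c_0}\qquad\text{for every unit }v .
$$

Let $\mu$ be the uniform probability measure on $\mathbb S^{k-1}$. By Fubini's theorem, $\int d\mu(v)/p^+(\xi,v)<\infty$ almost surely.

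Suppose $\partial(\xi)$ has no positive definite element. By convexity, the kernel of an element of maximal rank lies in the kernel of every element. If $e$ is a unit vector in this kernel, then $p^+(\xi,v)\le(k/c_0)(1-\langle e,v\rangle^2)$. However,

$$
\int\frac{d\mu(v)}{1-\langle e,v\rangle^2}=\infty\qquad\text{for }k\le3 .
$$

So such $\xi$ form a null set.

### D.3 The data of Section 4.2

There is no $\eta$, so we may normalize an optimal allocation by $\|\omega\|=1$ and $\beta=1$. The group $O(k)$ acts on $\xi$ by $S\mapsto OSO^\top$ and preserves its law.

On $\Omega\times O(k)$, with Haar probability measure on the second factor, use the covector $O\omega$ and the amplitude $\alpha(O^{-1}\xi,\cdot)$. This is an allocation, and it is optimal by concavity. The image of its measure under the covector map is $c\mu$ for some $c\le k$. In fact $c=k$, since otherwise $\beta$ could be increased. Define $V$ from this allocation.

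For a small symmetric matrix $E$, let $Q$ solve the invertible linear equation

$$
k\int(\omega^\top Q\omega)\,\omega\omega^\top d\mu=\frac{2Q+(\operatorname{tr}Q)I}{k+2}=E .
$$

The amplitude $a=(1+\omega^\top Q\omega)^{1/2}$ has $M(a)=I+E$ and precision $I+E/2+O(\|E\|^2)$. On the other hand, every amplitude with $M(a)\preceq I+E$ has precision at most $I+E/2$. Hence

$$
\tfrac12\operatorname{tr}E-C_k\|E\|^2\le V(I+E)\le\tfrac12\operatorname{tr}E,
$$

where $C_k$ depends only on $k$. For $A=I+\delta S$, every unit $v$ and small $\delta$, it follows that

$$
V(A+\delta vv^\top)-V(A)\ge\delta/2-4C_k\delta^2>0 .
$$

Every supergradient at $A$ is therefore positive definite. This proves Lemma 1. $\square$

## Appendix E. Proof of Theorem 3(2)–(4) and Proposition 3

### E.1 Recovery

Choose a Borel orthonormal frame on $\mathcal Z$, and put $W(x)=(z,H_z^\star(\xi,\cdot))$, with second component in $L^2(P_\eta)$.

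**Lemma 2.** *Suppose $T(X)$ is bounded and is almost surely a Borel function of $W(X)$. Along every asymptotically optimal sequence,*

$$
\mathbb E\big\|T(X)-\mathbb E[T(X)\mid f_n(X)]\big\|^2\to0 .
$$

*Proof.* Let $X_n'$ be a conditionally independent copy of $X$ given $f_n(X)$. Then $\rho_n(X,\cdot)=\rho_n(X_n',\cdot)$, so Theorem 3(1) gives

$$
\mathbb E\|\gamma_{t_n}(X,\cdot)-\gamma_{t_n}(X_n',\cdot)\|_{L^1(P_Y)}\to0. \tag{14}
$$

By Lusin's theorem, there is a compact set $\mathcal C\subset\mathcal X$ of probability arbitrarily close to one on which the frame, $W$ and $T$ are continuous. We may also require that, on $\mathcal C$, $W$ determines $T$ and $H^\star\succ0$ for almost every $\eta$.

Suppose that $x_n\to x$ and $x_n'\to x'$ in $\mathcal C$, and that $\|\gamma_{t_n}(x_n,\cdot)-\gamma_{t_n}(x_n',\cdot)\|_1\to0$. Pass to a subsequence along which, for almost every $\eta$, both precisions converge and the $L^1(P_Z)$ distance at $\eta$ tends to zero.

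For such an $\eta$, the two densities concentrate at scale $\sqrt{t_n}$, so their centers are $O(\sqrt{t_n})$ apart. After rescaling, they converge along a further subsequence to two Gaussian densities, which must coincide. Hence $W(x)=W(x')$, and so $T(x)=T(x')$.

By compactness and (14), $T(X)-T(X_n')\to0$ in probability. The quantity in the lemma equals $\frac12\mathbb E\|T(X)-T(X_n')\|^2$, so it tends to zero. $\square$

Suppose every $z$ is identifying, and let $X'$ be a conditionally independent copy of $X$ given $W(X)$. Given $Z=z$, both private coordinates have law $P_\xi$ and the two precisions agree. Hence $T_X(X)=T_X(X')$ almost surely, which means that $T_X(X)$ is almost surely a Borel function of $W(X)$.

Lemmas 1 and 2 now prove (3) in all the cases claimed in Theorem 3(2) and Proposition 3.

### E.2 Dimension

Theorem 2 provides an asymptotically optimal sequence that factors through $T_X$. Thus $D_X\le\max\operatorname{rank}DT_X\le k(k+3)/2$.

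Conversely, suppose that an asymptotically optimal sequence factors through a smooth $h$ of rank at most $j$. Let $T$ be a smooth map to which Lemma 2 applies. Then $T$ is almost everywhere a function of $h$.

Inside the open set where $DT$ has maximal rank, choose an open set on which $Dh$ has constant rank. By the constant rank theorem, $h$ locally depends on at most $j$ coordinates. By Fubini's theorem and continuity, so does $T$. Therefore $\max\operatorname{rank}DT\le j$.

Taking $T(x)=\iota(z)$ gives $D_X\ge k$ for all data. Taking $T=T_X$ gives the equality in Theorem 3(3). In Section 4.2, $DT_X$ has rank $k(k+3)/2$ wherever $s\ne0$, which completes the proof of Proposition 3.

### E.3 Genericity

We have $\operatorname{rank}DT_X=k+\operatorname{rank}\partial_\xi A$. The condition that $\partial_\xi A$ has the largest possible rank at some point is open in $\Phi_X$.

For density, take local coordinates centered at a point $(0,0)$, and let $A_0=A(0,0)$. Choose a linear map $\xi\mapsto N(\xi)\in\mathrm{Sym}_k$ of maximal rank. For small $s$, precompose $\Phi_X$ with a diffeomorphism, $O(s)$-close to the identity, that near the origin equals

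$$
(z,\xi)\mapsto(J_s(\xi)z,\ \xi),\qquad J_s(\xi)=I+\tfrac s2A_0^{-1}N(\xi).
$$

On $z=0$, the new sensitivity is $J_s(\xi)^\top A(0,\xi)J_s(\xi)$. Its derivative in $\xi$ at the origin is $\partial_\xi A(0,0)+sN$.

Some maximal minor of this linear map is a polynomial in $s$ with nonzero leading coefficient. It is therefore nonzero for all sufficiently small $s\ne0$. Together with Theorem 3(3), this proves Theorem 3(4). $\square$
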